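# A short proof of clustering consistency for pairwise L1 regularized empirical likelihood, with corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Nong and Ng (2021) state that pairwise $L_1$ regularized empirical likelihood classifies all strata correctly with probability tending to one. A short proof is given that works directly with the optimality conditions. It treats one and two populations, and finite and infinite values of the exterior point parameter, by the same argument. For unit weights and uniformly bounded observations, the theorem is obtained under its original assumptions. In general the printed statement is false. It is proved here under two further conditions, one on the weights and one on the variance and range of a single stratum in each cluster. For general weights, the within-cluster bound also acquires a factor depending on the weights. Counterexamples show that none of these corrections can be omitted.

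**Keywords** Clustering · Consistency · Convex clustering · Empirical likelihood · Pairwise L1 regularization

## 1 Introduction

A method of grouping strata by their means was proposed in Nong and Ng (2021), where an $L_1$ penalty on the pairwise differences is added to the empirical likelihood of Owen (1988). The constraints are enforced through quadratic terms with an exterior point parameter $\beta$. The main theorem of that paper asserts that the true clusters are recovered for large $\beta$ and for $\beta=\infty$. Its proof constructs an oracle estimator, compares objective values on the boundaries of two neighborhoods, and expands the inverse of a block Hessian. The two-population version is stated without proof. We know of no other proof of either result.

The closest related work concerns convex clustering. For squared error loss, exact recovery is proved in Zhu et al. (2014), in Panahi et al. (2017) and, with general weights, in Sun et al. (2021). General convex losses are considered in Armacki et al. (2022) and Shahriari-Mehr et al. (2026). The standard method solves a reduced problem with one parameter per cluster, shows that its coordinates are distinct, and then builds a dual certificate for the full problem. These results concern the exact penalty, that is, $\beta=\infty$. They cover neither finite $\beta$ nor the estimates needed for empirical likelihood.

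In the present proof, the optimality conditions of the estimator itself are summed in two ways. The first sum locates the estimates, and the second shows that each cluster is fused. No reduced problem, Taylor expansion, matrix inversion or passage to the limit in $\beta$ is involved.

The ingredients have known sources. Summing subgradient equations over a set of indices is familiar from Hoefling (2010) and Chiquet et al. (2017). The array $y_{ij}$ in the second sum has the form of the certificate of Panahi et al. (2017) and Sun et al. (2021). Here it serves as the gradient part of a flow on the complete graph, a standard decomposition described in Jiang et al. (2011). The bound on the Lagrange multiplier rests on the identity used in Owen (1990).

The printed theorem cannot be proved without amendment, since it already fails for two normal samples. The conditions added here are needed at specific steps of the original argument. They hold automatically for unit weights and uniformly bounded data.

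Section 2 defines the estimators, and Sect. 3 states the theorems. The counterexamples are in Sect. 4, and Sect. 5 concludes. Appendix A deals with the exterior point objective, and Appendix B contains the proofs.

## 2 Regularized empirical likelihood for strata-means

### 2.1 One-population case

For $i=1,\ldots,m$, let $x_{i1},\ldots,x_{in}$ be the observations in stratum $i$, not all equal. Write $\bar x_i$ for their mean, $V_i=n^{-1}\sum_k(x_{ik}-\bar x_i)^2$ for their variance, and $R_i$ for the length of $J_i=(\min_kx_{ik},\max_kx_{ik})$. For $t\in J_i$, put

$$
h_i(t,\eta)=\sum_{k=1}^n\frac{x_{ik}-t}{n+\eta(x_{ik}-t)},
$$

where $\eta$ is always restricted so that the denominators are positive. Let $\eta_i(t)$ be the root of $h_i(t,\cdot)$. The negative empirical log-likelihood is

$$
\ell_i(t)=\sum_{k=1}^n\log\{n+\eta_i(t)(x_{ik}-t)\}.
$$

Let $\lambda>0$, and let $w_{ij}=w_{ji}\ge0$ be weights, which may depend on the data. The estimator $(\hat\mu,\hat\theta)$ minimizes

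$$
Q_\beta(\mu,\theta)=\sum_{i=1}^m\ell_i(\mu_i)+\frac\beta2\sum_{i<j}(\mu_i-\mu_j-\theta_{ij})^2+\lambda\sum_{i<j}w_{ij}|\theta_{ij}| \tag{1}
$$

over $\mu\in\prod_iJ_i$ and all $\theta$. When $\beta=\infty$, the middle term is replaced by the constraints $\theta_{ij}=\mu_i-\mu_j$.

By Lemma 1 below, each $\ell_i$ is strictly convex and tends to infinity at the ends of $J_i$. Hence the minimizer exists and is unique.

The algorithm of Nong and Ng (2021) uses an objective $Q^*$ in which the multipliers are free variables. Appendix A shows that, on compact sets and for large $\beta$, minimizing $Q^*$ is the same as minimizing (1).

### 2.2 Two-population case

Now each stratum has two samples of size $n$, marked by the superscripts $(1)$ and $(2)$. The parameter is $a_i=\mu_i^{(2)}-\mu_i^{(1)}$. On the interval $J_i=J_i^{(2)}-J_i^{(1)}$, define

$$
\ell_i(a)=\min_t\{\ell_i^{(1)}(t)+\ell_i^{(2)}(t+a)\},\qquad \eta_i(a)=-\ell_i'(a). \tag{2}
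$$

Up to sign, $\eta_i$ is the Lagrange multiplier shared by the two samples; see Lemma 2. Put

$$
\bar x_i=\bar x_i^{(2)}-\bar x_i^{(1)},\qquad V_i=V_i^{(1)}+V_i^{(2)},\qquad R_i=R_i^{(1)}+R_i^{(2)}.
$$

The estimator $(\hat a,\hat\theta)$ minimizes (1) with $a$ in place of $\mu$.

## 3 Consistency theory

Limits are taken as $n\to\infty$, and $m$ may grow with $n$. The true means $\mu_i^0$ take a fixed number $c$ of distinct values $\mu^0_{(1)},\ldots,\mu^0_{(c)}$. Let $G_s=\{i:\mu_i^0=\mu^0_{(s)}\}$ and $m_s=|G_s|$. Define

$$
\delta_n=\frac{\lambda m}{n},\qquad W=\max_s\max_{i\in G_s}\sum_{e\notin G_s}w_{ie},\qquad
\Delta_{ij}=\sum_{e\notin G_s}|w_{ie}-w_{je}|\quad(i,j\in G_s).
$$

Maxima over pairs refer to distinct indices, and empty maxima are zero.

**Convention 1** *Let $I_s=[\mu^0_{(s)}-\rho,\mu^0_{(s)}+\rho]$, where $\rho\in(0,1]$ is fixed or, more generally, satisfies $\rho/\delta_n\to\infty$. With probability tending to one, $\eta_i$ is defined on $I_s$ for all $s$ and all $i\in G_s$. The constants $u_n^{(s)}$ are such that*

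$$
\max_{i\in G_s}|\eta_i(\mu^0_{(s)})|=O_p(n^{1/2}u_n^{(s)}),\qquad
\max_{i,j\in G_s}\sup_{t\in I_s}|\eta_i'(t)-\eta_j'(t)|=O_p(n^{1/2}u_n^{(s)}).
$$

These are the first and third bounds in Convention 1 of Nong and Ng (2021), with their neighborhood $\Xi$ of $\mu^0$ understood to contain the cube $\Xi_0=\{\mu:\max_i|\mu_i-\mu_i^0|\le\rho\}$. Their second bound, $\max_{i\in G_s}|\eta_i'(\mu_i^0)|=O_p(nu_n^{(s)})$, is not needed.

The original conditions are the following.

(A1) $W=O_p(m)$, and $\max_{i,j\in G_s}\Delta_{ij}/w_{ij}=o_p(m)$ for each $s$.

(A2) $\delta_n\to0$ and $\lambda n^{-1/2}\min_s\{m_s/u_n^{(s)}\}\to\infty$.

(A3) Distinct true means differ by more than a constant $C>0$.

The two added conditions are as follows.

(A4) For each $s$, $\max_{i,j\in G_s}w_{ij}^{-1}=O_p(1)$ and $\max_{i,j\in G_s}\Delta_{ij}/w_{ij}=o_p(m_s)$.

(A5) Each cluster contains a stratum $j$ with $V_j=O_p(1)$ and $\delta_nR_j=o_p(1)$.

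**Theorem 1** *Assume Convention 1 and (A1)–(A5). Let $\epsilon_n$ be any sequence with $\epsilon_n/\delta_n\to\infty$. With probability tending to one, the following statements hold simultaneously for all $\beta\in[n,\infty]$.*

(i) *For all $s$ and all distinct $i,j\in G_s$,*

$$
|\hat\mu_i-\hat\mu_j|\le\frac\lambda\beta\min\Big\{w_{ij},\ \frac12+\frac{\Delta_{ij}}{m_s}\Big\}.
$$

*In particular, $\hat\mu_i=\hat\mu_j$ when $\beta=\infty$. If also $\max_{i,j\in G_s}\Delta_{ij}=o_p(m_s)$, then $\max_{i,j\in G_s}|\hat\mu_i-\hat\mu_j|\le\lambda/\beta$.*

(ii) *$\hat\theta_{ij}=0$ whenever $\mu_i^0=\mu_j^0$. For all other pairs, $\hat\theta_{ij}\ne0$ and $|\hat\theta_{ij}-(\mu_i^0-\mu_j^0)|\le\epsilon_n$.*

(iii) *$\max_i|\hat\mu_i-\mu_i^0|\le\epsilon_n$.*

Parts (ii) and (iii) imply the original error bounds, which ask that $\epsilon_n$ dominate $(mn)^{-1/2}$ as well and allow a further error $\lambda/\beta$ in (ii). The original form of (i) is the bound $\lambda/\beta$. By (A4), it holds whenever the within-cluster weights are uniformly $O_p(1)$. Example 3 shows that it can fail otherwise.

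For unit weights, $\Delta_{ij}=0$ and $W\le m$, so (A1) and (A4) hold. For any weights, the second half of (A4) is already part of (A1) when every $m_s$ is of order $m$.

Adaptive weights $w_{ij}=|\tilde\mu_i-\tilde\mu_j|^{-2}$ are also covered when every $m_s$ is of order $m$ and the initial estimates are distinct and uniformly consistent. Indeed, $t^{-2}$ is bounded and Lipschitz on $|t|\ge C/2$, so $W=O_p(m)$ and $\max\Delta_{ij}=o_p(m)$. The within-cluster weights tend to infinity uniformly in probability. Thus (A1), (A4) and the extra condition in (i) all hold.

Condition (A5) follows from (A2) for uniformly bounded data. If the central absolute moments of some order $q>2$ are bounded, then $V_j=O_p(1)$ and $R_j=O_p(n^{1/q})$, so $\delta_nn^{1/q}\to0$ suffices.

Both added conditions correspond to steps in Nong and Ng (2021). At the end of their Appendix B.2, terms of orders $O_p\{n^{1/2}u_n^{(s)}/(m_s\beta)\}$ and $o_p\{\lambda mw_{ij}/(m_s\beta)\}$ are treated as $o_p(\lambda w_{ij}/\beta)$, which is what (A4) permits. Their Lemma 2 uses a bounded variance and an expansion in powers of $\eta_i(x_{ik}-\mu_i)/n$, which calls for a condition such as (A5).

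**Theorem 2** *In the two-population case, assume Convention 1 and (A1)–(A5) for the quantities of Sect. 2.2, with $a^0$ in place of $\mu^0$. Then the conclusions of Theorem 1 hold for $(\hat a,\hat\theta)$.*

Both theorems are proved in Appendix B.

## 4 Counterexamples

Each example satisfies (A1)–(A3) and all three bounds of the original convention, with $\rho=1/2$ and $\Xi=\Xi_0$. The observations are independent, and $\beta\ge n^2$. The optimality conditions (6) and (7) of Appendix B.1, with their dual variables $z_{ij}$, are used throughout.

An explicit model is convenient. If $x_{ik}=\mu_i^0\pm\sigma$ with equal probabilities, identity (11) below gives

$$
\eta_i(t)=\frac{n(\bar x_i-t)}{\sigma^2-(t-\mu_i^0)^2}. \tag{3}
$$

For $\sigma\ge1$, the convention then holds with $u_n^{(s)}=m$. Suppose that $\sigma=1$, $\mu_1^0=\mu_2^0=0$, $\hat\mu_1,\hat\mu_2\in[-1/2,1/2]$ and $|\hat\mu_1-\hat\mu_2|\le1/n$. Then (3) yields

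$$
\eta_1(\hat\mu_1)-\eta_2(\hat\mu_2)=\frac{n(\bar x_1-\bar x_2)}{1-\hat\mu_1^2}+O(1). \tag{4}
$$

By the central limit theorem, this is of exact order $n^{1/2}$ in probability.

Ties play no role in these examples. They can be removed by adding a bounded, centered, continuous noise, so small that $\eta_i$ and $\eta_i'$ change by at most one on $I_s$.

**Example 1** *Neither half of (A5) can be omitted.* Take $m=c=2$, $w_{12}=1$, samples from $N(0,1)$ and $N(1,1)$, and $\lambda=n(\log n)^{-1/4}$.

For independent, identically distributed data with finite positive variance, $\eta_i(\mu_i^0)=O_p(n^{1/2})$ (Owen 1990). The denominators in $h_i$ at the true mean are therefore $n\{1+o_p(1)\}$ uniformly, and implicit differentiation gives $\eta_i'(\mu_i^0)=O_p(n)$. So the convention holds with $u_n^{(s)}=1$.

Positivity of the denominators implies, uniformly in $|t|\le1/2$,

$$
|\eta_1(t)|<\frac{n}{\operatorname{dist}(t,\partial J_1)}=O_p\Big(\frac n{\sqrt{\log n}}\Big)=o_p(\lambda).
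$$

However, (ii) requires $\hat\theta_{12}\neq0$, and hence $|\eta_1(\hat\mu_1)|=\lambda$. For $\epsilon_n\to0$, the probability that both (ii) and (iii) hold thus tends to zero.

The same contradiction arises in model (3) with $\sigma=n^{1/6}$ and $\lambda=n^{3/4}$. There $\delta_nR_j\to0$, but $\sup_{|t|\le1/2}|\eta_1(t)|=O_p(n^{2/3})=o_p(\lambda)$.

**Example 2** *The first half of (A4) cannot be omitted.* In model (3), take $\sigma=1$, $m=2$, both means zero, $\lambda=n^{3/4}$ and $w_{12}=1/n$. Suppose that (ii) and (iii) hold with $\epsilon_n\to0$. Then $|\hat\mu_1-\hat\mu_2|=|z_{12}|/\beta\le1/n$, so (4) applies. Its left side equals $2z_{12}$, which is at most $2n^{-1/4}$ in absolute value. This event has probability tending to zero.

**Example 3** *The second half of (A4) and the factor in (i) cannot be omitted.* In model (3), take $\sigma=1$, $\lambda=n^{3/4}$ and $m=\lfloor\log n\rfloor$. Strata 1 and 2 have mean zero, and the others have mean one. All weights equal one except $w_{23}=4$. Then $\Delta_{ij}\le3$, so (A1) holds.

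If (ii) and (iii) hold with $\epsilon_n\to0$, then (4) applies, while

$$
\eta_1(\hat\mu_1)-\eta_2(\hat\mu_2)=2z_{12}+3\lambda\ge\lambda
$$

because $|z_{12}|\le\lambda$. This event again has probability tending to zero.

Now change $w_{12}$ to $m$. Then (A4) holds, and Theorem 1 gives (ii) and (iii). For finite $\beta$, the bound $|\hat\mu_1-\hat\mu_2|\le\lambda/\beta$ would imply $|z_{12}|\le\lambda$ and lead to the same contradiction.

## 5 Conclusion

Under Convention 1 and (A1)–(A5), consistency of the clustering follows from two summations of the optimality conditions. Empirical likelihood enters only through the monotonicity of its multiplier, its growth at the boundary, and one elementary inequality. This is why a single argument covers both sampling schemes. The tuning parameter has been assumed to satisfy (A2), and its selection by an information criterion is not addressed.

## A The exterior point objective

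The objective $Q^*$ of Nong and Ng (2021) is (1) with $\ell_i(\mu_i)$ replaced by $f_i(\mu_i,\eta_i)$, where $\eta_i$ is now a free variable and

$$
f_i(t,\eta)=\sum_k\log\{n+\eta(x_{ik}-t)\}+\frac\beta2h_i(t,\eta)^2.
$$

Suppose that $t\in J_i$ is at distance at least $\gamma>0$ from both ends of $J_i$. For any $\eta$, one of the two extreme observations satisfies $\eta(x_{ik}-t)\le0$. Its term alone shows that $\partial_\eta h_i\le-\gamma^2/n^2$.

If $\beta>n^2/\gamma^2$, it follows that $\partial_\eta f_i=h_i(1+\beta\,\partial_\eta h_i)$ has the sign of $-h_i$. So $\eta_i(t)$ is the only stationary point of $f_i(t,\cdot)$, and

$$
f_i(t,\eta)\ge\ell_i(t),\quad\text{with equality exactly when }\eta=\eta_i(t). \tag{5}
$$

Let $\Xi$ be any compact set with $\Xi_0\subset\Xi\subset\prod_iJ_i$. By (5), $\min_\eta Q^*=Q_\beta$ on $\Xi$ for all large $\beta$. In Theorem 1, $\hat\mu$ is interior to $\Xi_0$ with probability tending to one. On that event, $(\hat\mu,\hat\theta)$ and its multipliers form the unique minimizer of $Q^*$ over $\mu\in\Xi$, and hence a local minimizer of $Q^*$.

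Conversely, for large $\beta$, any local minimizer of $Q^*$ with $\mu\in\Xi$ has $\eta_i=\eta_i(\mu_i)$. It therefore minimizes the convex function $Q_\beta$. So the examples of Sect. 4 apply to $Q^*$ too.

For two populations, the corresponding term of $Q^*$ is $f_i^{(1)}(t,\eta)+f_i^{(2)}(t+a,-\eta)$. When $(t,t+a)$ ranges over a compact subset of $J_i^{(1)}\times J_i^{(2)}$ and $\beta$ is large, (5) bounds this term below by $\ell_i(a)$. By (12) below, equality holds exactly when $t$ attains the minimum in (2) and $\eta=\eta_i^{(1)}(t)$. Choose the compact subset so that its interior contains these minimizing pairs for all $a\in I_s$. Theorem 2 then transfers to $Q^*$ in the same way.

## B Proofs of main theorems

### B.1 Notation

Put $\hat\theta_{ji}=-\hat\theta_{ij}$, $\hat\theta_{ii}=0$ and $1/\infty=0$. Since $\ell_i'=-\eta_i$, the optimality conditions of (1) give an antisymmetric array $(z_{ij})$ such that

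$$
\eta_i(\hat\mu_i)=\sum_{j=1}^mz_{ij},\qquad \hat\mu_i-\hat\mu_j=\hat\theta_{ij}+z_{ij}/\beta, \tag{6}
$$

$$
|z_{ij}|\le\lambda w_{ij},\qquad z_{ij}=\lambda w_{ij}\operatorname{sgn}\hat\theta_{ij}\quad\text{if }\hat\theta_{ij}\ne0. \tag{7}
$$

For finite $\beta$, $z_{ij}=\beta(\hat\mu_i-\hat\mu_j-\hat\theta_{ij})$. For $\beta=\infty$, the $z_{ij}$ are subgradients of the penalty terms.

By (7), $z_{ij}$ and $\hat\theta_{ij}$ never have opposite signs. Consequently, $\hat\mu_i>\hat\mu_j$ implies $z_{ij}\ge0$, and $\hat\theta_{ij}>0$ implies $\hat\mu_i>\hat\mu_j$.

Set

$$
r=\tfrac13\min\{\epsilon_n,\rho,C\},\qquad D_s=\max_{i,j\in G_s}\sup_{t\in I_s}|\eta_i(t)-\eta_j(t)|.
$$

Then $r/\delta_n\to\infty$. Convention 1, the mean value theorem and (A2) give $D_s=o_p(\lambda m_s)$.

### B.2 Proof of Theorems 1 and 2

**Step 1: the event.** We first show that, with probability tending to one,

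(B1) $\lambda W/n\le r$;

(B2) $D_s\le\lambda m_s/2$ and $D_s+\lambda\Delta_{ij}<\lambda m_sw_{ij}$ for all $s$ and all distinct $i,j\in G_s$;

(B3) $\eta_i(\mu_i^0+r)<-\lambda W$ and $\eta_i(\mu_i^0-r)>\lambda W$ for all $i$.

Statement (B1) follows from (A1). Statement (B2) follows from (A4) and $D_s=o_p(\lambda m_s)$.

For (B3), fix $s$, take the stratum $j\in G_s$ given by (A5), and put

$$
T=\lambda W+D_s+|\eta_j(\mu^0_{(s)})|=O_p(\lambda m).
$$

By (A5), with probability tending to one, $TR_j\le n/2$ and $2V_jT/n<r/2$. Lemma 1 then shows that every $t$ with $|\eta_j(t)|\le T$ satisfies $|t-\bar x_j|<r/2$. Since $\mu^0_{(s)}$ is such a point, neither of $\mu^0_{(s)}\pm r$ is. As $\eta_j$ is decreasing,

$$
\eta_j(\mu^0_{(s)}+r)<-T,\qquad \eta_j(\mu^0_{(s)}-r)>T.
$$

Replacing $j$ by any $i\in G_s$ changes these values by at most $D_s$. This proves (B3).

The event (B1)–(B3) does not depend on $\beta$. From now on, work on this event and fix $\beta\in[n,\infty]$.

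**Step 2: location.** Let $A=\{i\in G_s:\hat\mu_i\ge\mu^0_{(s)}+r\}$, and sum the first equation of (6) over $i\in A$. The terms with $j\in A$ cancel, and those with $j\in G_s\setminus A$ are nonnegative. Hence

$$
\sum_{i\in A}\eta_i(\hat\mu_i)\ge\sum_{i\in A}\sum_{e\notin G_s}z_{ie}\ge-|A|\lambda W.
$$

By (B3) and monotonicity, each term on the left is less than $-\lambda W$. So $A$ is empty. Together with the symmetric argument, this gives $|\hat\mu_i-\mu_i^0|<r$ for all $i$, which proves (iii).

For $i$ and $e$ in different clusters, (6), (7) and (B1) now give

$$
|\hat\theta_{ie}-(\mu_i^0-\mu_e^0)|<2r+\lambda W/n\le\min\{\epsilon_n,C\}.
$$

By (A3), this proves (ii) for such pairs. It also shows that $z_{ie}=\lambda w_{ie}\operatorname{sgn}(\mu_i^0-\mu_e^0)$.

**Step 3: fusion.** Fix $s$, and let $i,j$ range over $G_s$. Define

$$
g_i=\sum_{j\in G_s}z_{ij}=\eta_i(\hat\mu_i)-\lambda\sum_{e\notin G_s}w_{ie}\operatorname{sgn}(\mu^0_{(s)}-\mu_e^0),\qquad y_{ij}=\frac{g_i-g_j}{m_s}.
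$$

If $\hat\mu_i>\hat\mu_j$, then $\eta_i(\hat\mu_i)\le\eta_i(\hat\mu_j)\le\eta_j(\hat\mu_j)+D_s$. Thus, by (B2),

$$
y_{ij}\le\frac{D_s+\lambda\Delta_{ij}}{m_s}<\lambda w_{ij}\qquad\text{whenever }\hat\mu_i>\hat\mu_j. \tag{8}
$$

Since $\sum_ig_i=0$, we have $\sum_jy_{ij}=g_i$. The antisymmetric array $z_{ij}-y_{ij}$ therefore has zero row sums, and $\sum_{i,j}(z_{ij}-y_{ij})(v_i-v_j)=0$ for every vector $v$.

Choose $v_i=\hat\mu_i-g_i/(m_s\beta)$. By (6), $v_i-v_j=\hat\theta_{ij}+(z_{ij}-y_{ij})/\beta$, so

$$
\sum_{i,j}(z_{ij}-y_{ij})\hat\theta_{ij}+\frac1\beta\sum_{i,j}(z_{ij}-y_{ij})^2=0. \tag{9}
$$

If $\hat\theta_{ij}>0$, then $z_{ij}=\lambda w_{ij}>y_{ij}$ by (7) and (8). By antisymmetry, every nonzero $\hat\theta_{ij}$ thus contributes a strictly positive term to (9). No term is negative, so $\hat\theta_{ij}=0$ throughout $G_s$. This completes (ii), and it gives (i) for $\beta=\infty$.

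For finite $\beta$, (9) also forces $z_{ij}=y_{ij}$. Hence $\hat\mu_i-\hat\mu_j=y_{ij}/\beta$, and (i) follows from (8) and $D_s\le\lambda m_s/2$. Theorem 1 is proved.

The form of $\ell_i$ was used only through Lemma 1. By Lemma 2, the same argument proves Theorem 2. □

### B.3 Technical lemmas

The stratum index is suppressed.

**Lemma 1** *In the one-population case, $\eta$ is well defined and smooth on $J$, with $\eta'<0$ and $\ell'=-\eta$. The function $\ell$ is nonnegative and tends to infinity at both ends of $J$. Moreover,*

$$
|t-\bar x|\le\frac{2V|\eta(t)|}n\qquad\text{whenever }|\eta(t)|R\le\frac n2. \tag{10}
$$

**Proof** Put $d_k=x_k-t$. As $\eta$ runs through its admissible interval, $h(t,\eta)$ goes from $+\infty$ to $-\infty$. Also,

$$
\partial_\eta h=-\sum_k\frac{d_k^2}{(n+\eta d_k)^2}<0,\qquad \partial_th=-\sum_k\frac n{(n+\eta d_k)^2}<0.
$$

So the root $\eta=\eta(t)$ is unique. By the implicit function theorem, it is smooth and $\eta'<0$.

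Let $p_k=1/(n+\eta d_k)$. Then $\sum_kp_kd_k=0$ and $np_k+\eta p_kd_k=1$. Summing the latter identity gives $\sum_kp_k=1$, so $p$ is a probability distribution on the sample with mean $t$. Therefore

$$
\ell'=\eta'\sum_kp_kd_k-\eta\sum_kp_k=-\eta.
$$

Every term of $\ell=-\sum_k\log p_k$ is nonnegative. As $t$ approaches one end of $J$, the mass at the other end tends to zero, so $\ell\to\infty$.

Multiplying $np_k+\eta p_kd_k=1$ by $d_k$ and summing gives

$$
n(\bar x-t)=\eta\sum_kp_kd_k^2. \tag{11}
$$

If $|\eta|R\le n/2$, then $p_k\le2/n$. Since $t$ is the mean of $p$,

$$
\sum_kp_kd_k^2\le\sum_kp_k(x_k-\bar x)^2\le2V.
$$

Together with (11), this proves (10). □

**Lemma 2** *The conclusions of Lemma 1 hold for the two-population quantities of Sect. 2.2.*

**Proof** By Lemma 1, the minimum in (2) is attained at a unique point $t=t(a)$, determined by

$$
\eta^{(1)}(t)+\eta^{(2)}(t+a)=0. \tag{12}
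$$

Both multipliers have negative derivatives, so $t(a)$ is smooth and $t'(a)<0$. Differentiating (2) and using (12) gives

$$
\eta(a)=\eta^{(2)}(t(a)+a)=-\eta^{(1)}(t(a)).
$$

Hence $\eta'<0$.

Clearly $\ell\ge0$. As $a$ approaches an end of $J$, the point $t(a)$ approaches an end of $J^{(1)}$, so $\ell(a)\ge\ell^{(1)}(t(a))\to\infty$.

Finally, both multipliers have absolute value $|\eta(a)|$. If $|\eta(a)|R\le n/2$, then (10) applies to each sample, and

$$
|a-\bar x|\le|t-\bar x^{(1)}|+|t+a-\bar x^{(2)}|\le\frac{2V|\eta(a)|}n.\qquad\square
$$
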